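# A Short Proof of the Permutation Lower Bound for Best Arm Identification

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the identification of the best arm of a stochastic bandit from a fixed number $n$ of pulls. Audibert, Bubeck and Munos (2010) proved that, for any Bernoulli rewards with parameters in $[p,1-p]$ and any forecaster, some relabeling of the arms forces a probability of error of at least $\exp\big(-\frac{(5+o(1))n}{p(1-p)H_2}\big)$, where $H_2$ measures the hardness of the problem. We give a short proof of the stronger bound $\frac14\exp\big(-\frac{2n}{p(1-p)H_2}\big)$, valid for every $n$. The relabeling is built by a greedy rule, and its cost is bounded by a telescoping sum. No concentration inequality is used. The same argument covers one-parameter exponential families.

## 1 Introduction

In the pure exploration problem of Bubeck et al. (2009), a forecaster spends $n$ pulls on $K$ arms and must then name the arm with the largest mean. Audibert et al. (2010) showed that the difficulty of this task is governed, up to a factor $\log K$, by a quantity $H_2$ computed from the gaps between the means. Their upper bound, for the Successive Rejects algorithm, takes a few lines. The hard part is their lower bound (their Theorem 4), which is the subject of this paper. It holds for every forecaster, even one that is told the reward distributions and only has to find out which arm carries which.

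Several lower bounds with simpler proofs have appeared since, but they answer different questions. Kaufmann et al. (2016) and Carpentier and Locatelli (2016) raise a suboptimal arm above the best one. This changes the set of distributions, so it says nothing about a forecaster who knows that set. The impossibility results of Degenne (2023) and Goldberger (2026) also compare problems with different sets of distributions. Barrier et al. (2023) obtain an asymptotic bound of the $H_2$ type, in general models and with a better constant, but under assumptions on how the forecaster behaves.

Permutations have also been studied at a fixed confidence level $\delta$. Simchowitz et al. (2017) bound the number of pulls by the sum of a hardness term and a two-arm term in $\log(1/\delta)$, whereas here the product $H_2\log(1/\delta)$ is needed. Yao et al. (2026) obtain a product, for algorithms that must be correct on all problems and not only on the permutations of one. For the theorem of Audibert et al. (2010) itself, the only proof we know of is the original one.

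We keep three ideas from that proof:

- work with the index $L$ at which $H_2$ is attained;
- compare with a problem in which the best distribution is replaced by a second copy of the $L$-th best;
- return to a permutation by shifting distributions along rarely pulled arms.

The change of measure is used in its now standard form with expected numbers of pulls, see Auer et al. (2002), Kaufmann et al. (2016) and Garivier et al. (2019).

What is new, to our knowledge, is the way the shift is chosen and its cost is bounded. The original proof groups the arms into recursively defined slices, on the scales $L^{-1/2^k}$, and estimates the size of each slice. We show that no grouping is needed: it is enough to send each displaced distribution to the least pulled arm below it.

## 2 Problem setup

A bandit problem is a tuple $\nu=(\nu_1,\dots,\nu_K)$ of reward distributions, with $K\ge2$. In each round $s=1,\dots,n$, the forecaster picks an arm $I_s$ and observes a fresh sample $Y_s$ from $\nu_{I_s}$. It then recommends an arm $J_n$. Its choices may be randomized and may depend in any way on what it has seen. We write $T_i(n)$ for the number of pulls of arm $i$, and $\mathbb P_\nu$, $\mathbb E_\nu$ for probability and expectation on problem $\nu$. When the best arm is unique, $e_n(\nu)$ is the probability that $J_n$ differs from it.

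We fix distributions $\nu_1,\dots,\nu_K$, numbered so that their means satisfy $\mu_1>\mu_2\ge\dots\ge\mu_K$. The gaps and the hardness are

$$\Delta_i=\mu_1-\mu_i\quad(2\le i\le K),\qquad H_2=\max_{2\le i\le K}\ i\,\Delta_i^{-2}.$$

Audibert et al. (2010) also include in the maximum a term $\Delta_2^{-2}$ for $i=1$, which does not change its value.

**Outline.** Section 3 states and proves the lower bound, and Section 4 extends it to exponential families. The argument uses two standard facts on the Kullback-Leibler divergence, which are proved in Section 5 for completeness.

## 3 Lower bound

**Theorem 1 (Lower bound)** *Let $p\in(0,1/2)$, and suppose that each $\nu_i$ is Bernoulli with $\mu_i\in[p,1-p]$. For every $n$ and every forecaster, some permutation $\tilde\nu=(\nu_{\sigma(1)},\dots,\nu_{\sigma(K)})$ of $\nu$ satisfies*

$$e_n(\tilde\nu)\ \ge\ \frac14\exp\left(-\frac{2n}{p(1-p)H_2}\right).$$

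This contains Theorem 4 of Audibert et al. (2010). The meaning of their $5+o(1)$ is given at the end of their proof, by the explicit bound

$$\exp\left(-2K\log K-2K\log(1/p)\sqrt{n\log(2K)}-\frac{5n}{p(1-p)H_2}\right),$$

in which the lower order terms depend only on $K$, $p$ and $n$. Since $2K\log K\ge\log4$, the bound of Theorem 1 is larger for all values of the parameters.

Let us first describe the idea. We remove $\nu_1$, add a second copy of $\nu_L$, and watch the forecaster play. Putting $\nu_1$ back on an arm that is rarely pulled and rarely recommended is hard to detect, and it causes an error. However, this displaces another distribution, which needs a new arm. Writing it directly over a copy of $\nu_L$ may be easy to detect, because the forecaster may spend most of its budget on the two copies. So we send it to the least pulled arm below it, and repeat until a copy of $\nu_L$ is displaced. When $r$ candidate arms remain, the chosen one is pulled at most $n/r$ times, and its mean changes by at most $r\Delta_L/(L-1)$. The product of these two bounds does not depend on $r$, and the changes of mean add up to $\Delta_L$.

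We now state the two standard facts. The first is a change of measure. Let $\nu'$ and $\tilde\nu$ be two problems such that, for each $i$, the distributions $\nu_i'$ and $\tilde\nu_i$ are mutually absolutely continuous with finite divergence. For any event $A$ determined by the course of the game,

$$\mathbb P_{\nu'}(A)\ge\frac12\quad\Longrightarrow\quad\mathbb P_{\tilde\nu}(A)\ge\frac14\exp\Big(-2\sum_{i=1}^K\mathbb E_{\nu'}[T_i(n)]\,\mathrm{KL}(\nu_i',\tilde\nu_i)\Big).\tag{1}$$

The second is that, for $x,y\in[p,1-p]$,

$$\mathrm{KL}\big(Ber(x),Ber(y)\big)\le\frac{(x-y)^2}{2p(1-p)}.\tag{2}$$

Inequality (2), which also appears in Barrier et al. (2023), is sharper by a factor $2$ than the one in the original proof. This accounts for most of the gain in the constant.

**Proof: First step: A reference problem.** Choose $L\in\{2,\dots,K\}$ with $H_2=L/\Delta_L^2$. For $2\le i\le L$ we have $\Delta_i/\Delta_L\ge\sqrt{i/L}\ge i/L\ge(i-1)/(L-1)$. Hence

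$$\mu_i-\mu_L\le\frac{L-i}{L-1}\,\Delta_L\qquad\text{for }1\le i\le L,\tag{3}$$

the case $i=1$ being an equality. Deleting $\nu_1$ and repeating $\nu_L$ gives the $K$-armed problem

$$\nu'=(\nu_1',\dots,\nu_K')=(\nu_2,\dots,\nu_L,\ \nu_L,\dots,\nu_K),$$

in which arms $L-1$ and $L$ both carry $\nu_L$. We also set $\nu_0'=\nu_1$, and write $\mu_i'$ for the mean of $\nu_i'$. Thus $\mu'_i=\mu_{i+1}$ for $0\le i\le L-1$.

Let $t_i=\mathbb E_{\nu'}[T_i(n)]$, so that $\sum_i t_i=n$. Let $a$ be an arm maximizing $\mathbb P_{\nu'}(J_n=a)$. Under $\nu'$, every other arm is recommended with probability at most $1/2$.

**Second step: The permutation.** Set $z_0=0$. As long as $z_{j-1}\le L-2$, choose

$$z_j\in\operatorname{argmin}\{t_i:\ z_{j-1}<i\le L,\ i\ne a\}.$$

The minimum is over at least $L-1-z_{j-1}\ge1$ arms, so

$$t_{z_j}\le\frac{n}{L-1-z_{j-1}}.\tag{4}$$

This deterministic sequence is increasing, and it stops at some $z_m\in\{L-1,L\}$ with $m\ge1$. Define

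$$\tilde\nu_{z_j}=\nu'_{z_{j-1}}\quad\text{for }1\le j\le m,\qquad\tilde\nu_i=\nu_i'\quad\text{for all other arms}$$

(see Figure 1). Compared with $\nu'$, the problem $\tilde\nu$ gains $\nu'_{z_0}=\nu_1$ and loses one copy of $\nu'_{z_m}=\nu_L$. It is therefore a permutation of $\nu$, and its best arm is $z_1$.

**Third step: A telescoping sum.** Let $d_j=\mu'_{z_{j-1}}-\mu'_{z_j}\ge0$, so that $d_1+\dots+d_m=\Delta_L$. By (3) with $i=z_{j-1}+1$, we have $d_j\le\mu'_{z_{j-1}}-\mu_L\le\frac{L-1-z_{j-1}}{L-1}\Delta_L$. Multiplying by (4) gives

$$t_{z_j}d_j\le\frac{n\Delta_L}{L-1}.\tag{5}$$

Using (2), then (5), then $2(L-1)\ge L$, we obtain

$$\sum_{i=1}^Kt_i\,\mathrm{KL}(\nu_i',\tilde\nu_i)\ \le\ \frac{\sum_{j=1}^m(t_{z_j}d_j)\,d_j}{2p(1-p)}\ \le\ \frac{n\Delta_L^2}{2p(1-p)(L-1)}\ \le\ \frac{n}{p(1-p)H_2}.$$

Since $z_1\ne a$, the event $A=\{J_n\ne z_1\}$ has $\mathbb P_{\nu'}(A)\ge1/2$. As $\mathbb P_{\tilde\nu}(A)=e_n(\tilde\nu)$, the theorem follows from (1). ■

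| arm $i$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| $\nu'_i$ | $\nu_2$ | $\nu_3$ | $\nu_4$ | $\nu_5$ | $\nu_6$ | $\nu_6$ |
| $t_i/n$ | 0.02 | 0.05 | 0.20 | 0.10 | 0.38 | 0.25 |
| role | $a$ | $z_1$ | | $z_2$ | | $z_3$ |
| $\tilde\nu_i$ | $\nu_2$ | $\nu_1$ | $\nu_4$ | $\nu_3$ | $\nu_6$ | $\nu_5$ |

*Figure 1: The construction for $K=L=6$ and $a=1$. The distribution $\nu_1$ displaces $\nu_3$, which displaces $\nu_5$, which displaces a copy of $\nu_6$.*

## 4 Exponential families

The Bernoulli assumption entered only through (2). For any family in which the divergence is at most $C$ times the squared difference of the means, the same proof gives $e_n(\tilde\nu)\ge\frac14\exp(-4Cn/H_2)$. Barrier et al. (2023) made the corresponding observation about the original proof, with the asymptotic constant $5C$.

The telescoping sum also works without a quadratic bound. Suppose that the $\nu_i$ have densities $\exp(\theta_ix-b(\theta_i))$ with respect to a common measure on $\mathbb R$, with each $\theta_i$ in the interior of the natural parameter set. The mean is increasing in the natural parameter, so $\theta_1>\theta_2\ge\dots\ge\theta_K$.

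**Theorem 2** *In this setting, for every $n$ and every forecaster, some permutation $\tilde\nu$ of $\nu$ satisfies*

$$e_n(\tilde\nu)\ \ge\ \frac14\exp\left(-2n\min_{2\le k\le K}\frac{\Delta_k(\theta_1-\theta_k)}{k-1}\right).$$

**Proof:** Let $k$ attain the minimum, and let $L$ minimize $\Delta_i/(i-1)$ over $2\le i\le k$. Then (3) holds. The construction of $\tilde\nu$ and inequality (5) used no other property of $L$, so they still apply. From the form of the densities,

$$\mathrm{KL}(\nu_i,\nu_j)\le\mathrm{KL}(\nu_i,\nu_j)+\mathrm{KL}(\nu_j,\nu_i)=(\mu_i-\mu_j)(\theta_i-\theta_j).$$

Writing $\theta_i'$ for the natural parameter of $\nu_i'$, we get

$$\sum_{i=1}^Kt_i\,\mathrm{KL}(\nu_i',\tilde\nu_i)\le\sum_{j=1}^mt_{z_j}d_j\,(\theta'_{z_{j-1}}-\theta'_{z_j})\le\frac{n\Delta_L}{L-1}(\theta_1-\theta_L)\le\frac{n\Delta_k}{k-1}(\theta_1-\theta_k).$$

We conclude by applying (1) to $A=\{J_n\ne z_1\}$. ■

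For Bernoulli rewards, $\theta_i=\log\frac{\mu_i}{1-\mu_i}$. Theorem 2 then applies to all parameters in $(0,1)$, and its bound does not deteriorate when a poor arm has a very small variance.

## 5 Proofs of the two standard facts

### 5.1 Proof of (1)

Consider the history $(I_1,Y_1,\dots,I_n,Y_n,J_n)$. The conditional law of each $I_s$, and of $J_n$, given the preceding entries is set by the forecaster, so it is the same on both problems. The log-likelihood ratio of the history is therefore

$$\Lambda=\log\frac{d\mathbb P_{\nu'}}{d\mathbb P_{\tilde\nu}}=\sum_{s=1}^n\log\frac{d\nu'_{I_s}}{d\tilde\nu_{I_s}}(Y_s).$$

Conditioning the $s$-th term on $I_s$ gives $\mathbb E_{\nu'}\Lambda=\sum_i\mathbb E_{\nu'}[T_i(n)]\,\mathrm{KL}(\nu_i',\tilde\nu_i)$.

Let $q=\mathbb P_{\nu'}(A)\ge1/2$ and $r=\mathbb P_{\tilde\nu}(A)$. By Jensen's inequality, $\mathbb E_{\nu'}[\Lambda\mid A]\ge-\log\mathbb E_{\nu'}[e^{-\Lambda}\mid A]=\log(q/r)$, and likewise on the complement of $A$ (whose contribution is zero if $q=1$). Since the binary entropy is at most $\log2$,

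$$\mathbb E_{\nu'}\Lambda\ \ge\ q\log\frac qr+(1-q)\log\frac{1-q}{1-r}\ \ge\ q\log\frac1r-\log2\ \ge\ \frac12\log\frac1{4r}.$$

This is (1).

### 5.2 Proof of (2)

The function $u\mapsto\mathrm{KL}(Ber(x),Ber(u))$ vanishes at $u=x$ and has derivative $\frac{u-x}{u(1-u)}$. It suffices to integrate from $x$ to $y$, using $u(1-u)\ge p(1-p)$.

## 6 Conclusion

The permutation lower bound follows from the linear bound (3) on the means, the pigeonhole bound (4) on the pulls, and one change of measure. Compared with the original argument, the proof needs no slices, no estimate of their sizes, no concentration of empirical divergences, no union bound over random indices and no case distinction.

We have not tried to optimize the constant. It would be interesting to know whether the exponent $\min_{k\ge2}\mathrm{KL}(\nu_k,\nu_1)/k$, obtained by Barrier et al. (2023) under assumptions on the forecaster, holds with constant one for every forecaster on some permutation of the arms.
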